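# Time-Uniform Multi-Index Monte Carlo with Optimal Complexity for Partially Observed Stochastic Partial Differential Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bayesian inference for the state and a static parameter of a stochastic partial differential equation which is observed at $n$ times and must be discretized in $d$ directions. Jasra, Law and Xu bounded the error of each mixed increment in their multi-index SMC$^2$ method, with no explicit rate and with a constant that depends on $n$. For dissipative signals, we construct unbiased estimators of the mixed increments of the filter whose variance and cost follow the product rates of the forward solver, up to a subexponential factor, uniformly in $n$. No transition density, minorization condition or lower bound on the likelihood is needed. As a consequence, joint posterior expectations can be computed with mean square error $\varepsilon^2$ at model cost $O(n^2\varepsilon^{-2})$. We prove that no algorithm improves on this order over our class of models, and we verify the hypotheses for a semilinear stochastic heat equation.

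## 1 Introduction

We study a hidden Markov model whose signal solves a stochastic partial differential equation (SPDE) with an unknown static parameter $\theta$. From noisy observations $y_1,\dots,y_n$, one wants expectations under the posterior
$$\pi_n(dx_{1:n},d\theta)=\mathbb P(X_{1:n}\in dx_{1:n},\,\theta\in d\theta\mid y_{1:n}).$$
The signal can only be simulated after discretization in $d$ directions, at a resolution $\alpha\in\mathbb N_0^d$, and $n$ may be large.

Multi-index Monte Carlo (MIMC) [2] expands an expectation into mixed increments over $\alpha$. If these can be estimated with variance $2^{-\beta\cdot\alpha}$ at cost $2^{\gamma\cdot\alpha}$, and $\beta_i>\gamma_i$ for all $i$, then a mean square error (MSE) of $\varepsilon^2$ has the canonical cost $O(\varepsilon^{-2})$.

Jasra, Law and Xu [1] combined MIMC with SMC$^2$ [3]. Their main theorem bounds the MSE and the bias of an increment by $C(\alpha)/N_\alpha$, where $N_\alpha$ is the sample size. The product rate for $C(\alpha)$ is assumed separately, the likelihood must be bounded above and below, and the dependence on $n$ is left open. Their hypothesis (A2) also bounds a linear expression in free coefficients by a quadratic one. Read literally, it forces the differences appearing in it to vanish.

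Later work obtained the canonical cost for static inverse problems by applying MIMC to unnormalized integrals [4], and removed the discretization bias by randomization [5]. For diffusions, where $d=1$, parameter inference without discretization bias is developed in [6]. These results concern a fixed data set. Time-uniform bounds on the asymptotic variance of coupled particle filters are known for $d=1$, and nearly reach the forward rate for a scalar state [7]. The recent filter of [8] retains the forward rate under conditions on fitted Schrödinger bridges, but its canonical cost is left open. Mixed rates for semilinear SPDEs on a bounded time interval, without data, are proved in [9]. We are not aware of an earlier time-uniform bound for estimators of mixed increments of the filter with $d\ge2$.

This article contains four results.

- Theorem 1 gives unbiased increments with the forward product rate, up to a factor $e^{C\sqrt{|\alpha|}}$, uniformly in $n$.
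- Theorem 2 gives the model cost $O(n^2\varepsilon^{-2})$ for the joint posterior, whatever its shape in $\theta$.
- Theorem 3 shows that this order is optimal.
- Proposition 1 verifies the hypotheses for a semilinear stochastic heat equation and every data sequence.

Our estimator differs from that of [1], for a reason given in Section 2. Our hypotheses also differ: we require smoothness and a contracting signal, and we assume nothing about posterior increments.

Several ingredients are borrowed. Randomized telescoping is from [10, 11], the use of a lag as a level from [12], and the use of a parameter grid as a level from [13]. Writing a difference as an integral of derivatives is path sampling [14], and we differentiate with the usual replica formula of spin glass theory [15]. Exchanging parts of two replicas goes back to [16]. Our exact sampler follows the divide-and-conquer idea of [17, 18]; an earlier exact smoother, which uses transition densities, is [19].

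Section 2 explains the idea, Section 3 formulates the problem and Section 4 gives the algorithm. The results are stated in Section 5 and applied in Section 6. The longer proofs are in the appendices.

## 2 High-Level Discussion of the Approach

### 2.1 Reweighting over long horizons

The method of [1] samples the coupled signals, tilted by the largest of their likelihoods at each time, and then reweights to each resolution. The weights degenerate as $n$ grows.

For example, let $d=1$, $\alpha\ge1$ and $X_{p,\alpha}=2^{-\alpha}\xi_p$, with independent uniform signs $\xi_p$. Let the likelihood be $e^x$, and estimate the mean of a parameter $\theta$ that does not affect the data. Under the tilted law, the normalized fine and coarse weights $H,H'$ are each a product of $n$ i.i.d. factors of mean one. The fine factor strictly decreases in $\xi_p$ and the coarse factor increases. Hence $\mathbb EH^2=\varrho^n$ with $\varrho>1$, while $\mathbb EH'^2\ge1\ge\mathbb EHH'$. Even with independent exact samples, the self-normalized increment has asymptotic variance
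$$\operatorname{Var}(\theta)\,\mathbb E(H-H')^2\ge\operatorname{Var}(\theta)(\varrho^n-1).$$

### 2.2 Windows, replicas and swaps

We first restart the signal $m$ steps before time $n$. The posterior on this window can be sampled exactly at a cost polynomial in $m$. Interpolating between resolutions turns a mixed increment into a mixed derivative. At most $d+1$ independent samples estimate this derivative at the product rate, losing only a power of $m$.

We then correct for the restart by comparing windows of lengths $m$ and $2m$. Swapping the recent noise between two independent samples almost reverses the sign of their difference. Averaging over many swap times gives an unbiased correction whose variance decays faster than every power of $m$. Windows of length $e^{O(\sqrt{|\alpha|})}$ therefore typically suffice, whatever $n$ is.

## 3 Rigorous Problem Formulation

### 3.1 Model

Let $\mathsf X$ be a separable Banach space, and let $\theta\in\Theta$ have prior $\nu$. Let $\xi_1,\xi_2,\dots$ be independent noises, whose joint law $P$ does not depend on $\theta$. The signal is
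$$X_0=0,\qquad X_p=F_{p,\theta}(X_{p-1},\xi_p).$$
An initial law can be encoded in $F_{1,\theta}$. The likelihood of $y_p$ is $e^{V_p(X_p)}$, rescaled so that $V_p(0)=0$. Likelihoods and test functions that depend on $\theta$ are covered by appending $\theta$ to the state.

For $1\le r\le n$ and $\varphi:\mathsf X^r\to\mathbb R$, put
$$Z_n(\theta)=\mathbb E\,e^{\sum_{p\le n}V_p(X_p)},\qquad \eta_{n,\theta}(\varphi)=\frac{\mathbb E[\varphi(X_{n-r+1:n})e^{\sum_{p\le n}V_p(X_p)}]}{Z_n(\theta)}.$$
The joint posterior expectation is
$$\pi_n(\varphi)=\frac{\int Z_n(\theta)\eta_{n,\theta}(\varphi)\,\nu(d\theta)}{\int Z_n(\theta)\,\nu(d\theta)}.$$
The case $r=1$ is filtering, and $r=n$ allows functions of the whole path.

We have $Z_n=\prod_{p\le n}c_p$ with $c_p=Z_p/Z_{p-1}$. The factor $c_p(\theta)$ equals $\eta_{p,\theta}(e^{V_p})$ for the model whose last log-likelihood is replaced by $0$.

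### 3.2 Discretized Model

For $\alpha\in\mathbb N_0^d$, let $F_{p,\theta,\alpha}$ be a computable approximation of $F_{p,\theta}$, and define $\eta_{n,\theta,\alpha}$ accordingly. Write $X^s_{p,\alpha}$ for the discretized signal started from $0$ at time $s$. All resolutions use the same noise.

Let $\Delta_iY_\alpha=Y_\alpha-Y_{\alpha-e_i}$ if $\alpha_i>0$, and $\Delta_iY_\alpha=Y_\alpha$ otherwise. Put $\Delta_A=\prod_{i\in A}\Delta_i$, $\Delta=\Delta_{\{1,\dots,d\}}$, $e_A=\sum_{i\in A}e_i$ and $|\alpha|=\sum_i\alpha_i$.

### 3.3 Windowed Multi-Index Identity

Fix $\theta$ and $\alpha$, and let $\mathcal A=\{i:\alpha_i>0\}$. The *corners* are the indices $\alpha-e_A$, $A\subseteq\mathcal A$. Let $\mathbf X^s_p$ collect the signals at all corners. Product spaces carry the maximum norm.

For a family indexed by the corners and $t\in[0,1]^{\mathcal A}$, define the multilinear interpolant
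$$Y^t=\sum_{A\subseteq\mathcal A}\Big(\prod_{i\in A}(1-t_i)\prod_{i\in\mathcal A\setminus A}t_i\Big)Y_{\alpha-e_A}.$$
Write $\partial_A=\prod_{i\in A}\partial/\partial t_i$. Then $\partial_AY^t$ is a convex combination of the differences $\Delta_AY_{\alpha-e_{A'}}$, $A'\subseteq\mathcal A\setminus A$.

Let $U_p=\|\mathbf X^{p-1}_p\|$, which depends only on $\xi_p$. Let $P_R$ be the product law in which each $\xi_p$ is conditioned on $U_p\le R$. For an integer interval $I=(s,u]$ with noise $\omega=(\xi_p)_{p\in I}$, let $S_I^t$ be the interpolant of $\sum_{p\in I}V_p(X^s_{p,\alpha})$, and set
$$\mu^t_{I,R}(d\omega)\propto e^{S^t_I(\omega)}P_R(d\omega).$$

Let $I_j=(\max\{n-2^j,0\},n]$, where $2^j\ge r$. Let $\varphi^t$ be the interpolant of the values of $\varphi$ along the signals started at the left end of the window. Put
$$\Psi_j(t)=\mu^t_{I_j,j}(\varphi^t).$$
At each $t\in\{0,1\}^{\mathcal A}$, dominated convergence shows that $\Psi_j(t)$ tends, as $j\to\infty$, to the value of $\eta_{n,\theta,\cdot}(\varphi)$ at the corresponding corner. With $\tau_t=(-1)^{\#\{i:t_i=0\}}$, we obtain
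$$\Delta\eta_{n,\theta,\alpha}(\varphi)=\int_{[0,1]^{\mathcal A}}\partial_{\mathcal A}\Psi_{j_0}(t)\,dt+\sum_{j\ge j_0}\ \sum_{t\in\{0,1\}^{\mathcal A}}\tau_t\{\Psi_{j+1}(t)-\Psi_j(t)\}.\tag{1}$$

## 4 Simulation Strategy

The algorithm uses a Lipschitz constant $B$ of the $V_p$ and a contraction factor $\rho<1$ of the signal; see Section 5. Put $w=B\rho/(1-\rho)$.

### 4.1 Exact Sampling on a Window

Fix $t$ and $R$. For $I=(s,u]$, let $\widetilde S_I=S_I^t+w\|\mathbf X^s_u\|$. The added term bounds the influence of $I$ on all later likelihoods.

**Algorithm 1.** The procedure Draw$(I)$ repeats the applicable trial below, independently, until it accepts.

- If $I=\{u\}$, sample $\xi_u$ from $P$. Accept with probability $1_{\{U_u\le R\}}\exp(\widetilde S_I-(B+w)R)$.
- Otherwise, split $I$ into left and right halves $I',I''$ and concatenate independent outputs of Draw$(I')$ and Draw$(I'')$. Accept with probability $\exp(\widetilde S_I-\widetilde S_{I'}-\widetilde S_{I''})$.

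To sample $\mu^t_{I,R}$, repeat Draw$(I)$ until an output is accepted with probability $e^{-w\|\mathbf X^s_u\|}$.

### 4.2 The Leading Term

Write $\mathcal A=\{i_1,\dots,i_{|\mathcal A|}\}$ and $S=S^t_{I_{j_0}}$. Define $G_0=\varphi^t(\omega^1)$ and
$$G_h=\partial_{i_h}G_{h-1}+G_{h-1}\Big(\sum_{l=1}^h\partial_{i_h}S(\omega^l)-h\,\partial_{i_h}S(\omega^{h+1})\Big).\tag{2}$$
These are explicit polynomials in $t$. Draw $t$ uniformly, draw the replicas $\omega^l$ independently from $\mu^t_{I_{j_0},j_0}$, and set $G=G_{|\mathcal A|}$.

### 4.3 The Corrections

Fix a corner $t$ and a level $j$, with $m=2^j\ge\max\{2r,16\}$. Passing from $\Psi_j$ to $\Psi_{j+1}$ changes both the truncation and the window.

For the truncation, draw independent $\omega\sim\mu^t_{I_{j+1},j+1}$ and $\omega'\sim\mu^t_{I_{j+1},j}$, and set
$$\widetilde T_j^t=1_{\{\max_pU_p(\omega)>j\}}\{\varphi^t(\omega)-\varphi^t(\omega')\}.$$

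For the window, set $T^t_j=0$ if $m\ge n$. Otherwise draw independent $\omega\sim\mu^t_{I_{j+1},j}$ and $\omega'\sim\mu^t_{I_j,j}$. Let $H=\varphi^t(\omega)-\varphi^t(\omega')$, and let $\bar V_p$ be the sum of the log-likelihoods of the two trajectories at time $p$.

Put $L=\lfloor\sqrt m/2\rfloor$ and $v_i=n-m+iL$ for $1\le i\le L$. Note that $v_L+L\le n-r$. Let $\sigma_i$ exchange the noises of $\omega$ and $\omega'$ at all times after $v_i$. Define
$$Q_i=\sum_{v_i<p\le v_i+L}(\bar V_p\circ\sigma_i-\bar V_p),\qquad Q_i'=\sum_{v_i+L<p\le n}(\bar V_p\circ\sigma_i-\bar V_p).$$
With $a_i=\min\{1,e^{Q_i}\}$ and $b_i=a_i\prod_{l<i}(1-a_l)$, set
$$T^t_j=H\prod_{i=1}^L(1-a_i)+\sum_{i=1}^Lb_i\,\frac{H+e^{Q_i'}H\circ\sigma_i}{1+e^{Q_i'}}.\tag{3}$$

### 4.4 The Increment Estimator

Let $j_0=\lceil\log_2r+C_0(1+\sqrt{|\alpha|})\rceil$, where $C_0$ is a large constant. Draw $J\ge j_0$ with probabilities $\mathsf p_j\propto2^{-(\kappa_1+1)j}$, where $\kappa_1$ is the cost exponent of Lemma 2. Return
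$$\widehat\Delta_\alpha=G+\frac1{\mathsf p_J}\sum_{t\in\{0,1\}^{\mathcal A}}\tau_t\,(T^t_J+\widetilde T^t_J).\tag{4}$$

## 5 Theoretical Results

We assume that there are $B\ge1$, $\rho\in(0,1)$, $\beta_i>0$ and $\gamma_i\ge0$ such that the following hold for all $p$, $\theta$ and $\alpha$.

**(A1)** $V_p$ is $d$ times continuously Fréchet differentiable, and its derivatives of orders $1,\dots,d$ have norm at most $B$.

**(A2)** For all $x,x',\xi$,
$$\|F_{p,\theta,\alpha}(x,\xi)-F_{p,\theta,\alpha}(x',\xi)\|\le\rho\|x-x'\|,\qquad \mathbb E\exp\big(\|F_{p,\theta,\alpha}(0,\xi_p)\|^2/B^2\big)\le2.$$

**(A3)** For all nonempty $A\subseteq\mathcal A$, $s<p$ and $q\ge2$,
$$\|\Delta_AX^s_{p,\alpha}\|_{L^q(P)}\le Bq^B\delta_A,\qquad\delta_A=\prod_{i\in A}2^{-\beta_i\alpha_i/2}.$$
Moreover $X^0_{p,\alpha}\to X_p$ in probability as $\min_i\alpha_i\to\infty$.

**(A4)** Drawing the required part of $\xi_p$, advancing all corners by one unit of time and evaluating $V_p$ costs at most $B2^{\gamma\cdot\alpha}$. Evaluating $\varphi$ costs at most $r$ times this.

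Let $\Phi_r$ be the set of $d$ times continuously differentiable $\varphi:\mathsf X^r\to\mathbb R$ whose derivatives of orders $0,\dots,d$ at $x$ have norm at most $e^{B\|x\|}$.

Assumption (A3) is a strong error estimate for the solver under the prior. Assumption (A1) allows the likelihood to tend to zero at infinity. No relation between $B$ and $\rho$ is required, so the observations need not be weak.

Below, $C,c,\kappa$ denote positive constants that may change from line to line. They depend only on the constants in the assumptions, and never on $n,r,\theta,\alpha$ or $\varepsilon$.

**Theorem 1.** *Assume (A1)–(A4). For all $n\ge r\ge1$, $\varphi\in\Phi_r$, $\theta\in\Theta$ and $\alpha\in\mathbb N_0^d$, the estimator (4) satisfies*
$$\mathbb E\widehat\Delta_\alpha=\Delta\eta_{n,\theta,\alpha}(\varphi),$$
$$\mathbb E\widehat\Delta_\alpha^2\le Cr^\kappa e^{C\sqrt{|\alpha|}}\,2^{-\beta\cdot\alpha},\qquad\mathbb E\,\mathrm{Cost}(\widehat\Delta_\alpha)\le Cr^\kappa e^{C\sqrt{|\alpha|}}\,2^{\gamma\cdot\alpha}.$$

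*Proof.* See Appendix A, where it is deduced from Lemmas 1–4. ∎

Thus the mean of $N_\alpha$ independent copies has no bias, and its MSE is at most $Cr^\kappa e^{C\sqrt{|\alpha|}}2^{-\beta\cdot\alpha}/N_\alpha$. This is uniform in $n$ for fixed $r$, and polynomial in $n$ for functions of the whole path.

### 5.1 MIMC Complexity

To estimate the likelihood at all $\theta$ at once, we treat the parameter as further discretization directions. For $\theta\in[0,1)^k$ and $l\in\mathbb N_0^k$, let $\theta^l_i=2^{-l_i}\lfloor2^{l_i}\theta_i\rfloor$.

**(A5)** $\Theta=[0,1)^k$, and (A1)–(A4) hold, with $d+k$ in place of $d$, for the family $F_{p,\theta^l,\alpha}$ indexed by $(\alpha,l)$. The new rates satisfy $\beta_{d+i}>1$ and $\gamma_{d+i}=0$.

Smooth dependence on $\theta$ corresponds to $\beta_{d+i}=2$. Under (A5), the class $\Phi_r$ is also defined with $d+k$ derivatives. By *model cost* we mean the total cost of the operations listed in (A4).

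**Theorem 2.** *Assume (A1)–(A4) with $\beta_i>\gamma_i$ for $1\le i\le d$, and let $\varphi\in\Phi_r$.*

*(a) For each $\theta$, there is an unbiased estimator of $\eta_{n,\theta}(\varphi)$ with second moment and expected cost at most $Cr^\kappa$. For each $N\ge1$, there is an unbiased estimator $\widehat Z_n(\theta)$ of $Z_n(\theta)$ with expected cost at most $CnN$ and*
$$\operatorname{Var}\big(\widehat Z_n(\theta)/Z_n(\theta)\big)\le e^{Cn/N}-1.\tag{5}$$

*(b) If (A5) also holds, then for each $\varepsilon\in(0,1)$ there is an estimator of $\pi_n(\varphi)$ with MSE at most $\varepsilon^2$ and expected model cost at most $Cr^\kappa n^2\varepsilon^{-2}$.*

*Proof.* (a) The integrands defining $\eta_{n,\theta,\alpha}(\varphi)$ converge in probability by (A3), and are bounded in $L^2$ by (A1)–(A2). Hence $\eta_{n,\theta,\alpha}(\varphi)\to\eta_{n,\theta}(\varphi)$. By Theorem 1 the increments are absolutely summable, so their sum is $\eta_{n,\theta}(\varphi)$.

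Draw $\alpha$ with probability $\mathsf q_\alpha\propto2^{-(\beta+\gamma)\cdot\alpha/2}$ and return $\widehat\Delta_\alpha/\mathsf q_\alpha$. This is unbiased. Its second moment and expected cost are both at most
$$Cr^\kappa\sum_\alpha e^{C\sqrt{|\alpha|}}2^{-(\beta-\gamma)\cdot\alpha/2}\le Cr^\kappa.$$

Since $e^{V_p}/C\in\Phi_1$, the same construction estimates $c_p(\theta)$. By Lemma 1 and Jensen's inequality, every windowed approximation of $c_p(\theta)$ is at least a constant $c>0$, and so is the limit $c_p(\theta)$. Let $\widehat c_p$ average $N$ copies, independently over $p$, and put $\widehat Z_n=\prod_p\widehat c_p$. Then $\widehat Z_n$ is unbiased and $\mathbb E(\widehat Z_n/Z_n)^2\le(1+C/N)^n$, which gives (5).

(b) The estimator of the increment with index $(\alpha,l)$ depends on $\theta$ only through $\theta^l$. After drawing $(\alpha,l)$, compute it for each of the $2^{|l|}$ values of $\theta^l$. This changes $\gamma_{d+i}$ from $0$ to $1$, which is still less than $\beta_{d+i}$. With $\mathsf q$ chosen for these rates, one draw produces a random step function on all of $\Theta$, with the expected cost and pointwise moments of part (a).

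Take $N\ge n$. Form $\widehat Z_n(\cdot)$ as above, and let $\widehat\eta(\cdot)$ be an independent average of $N$ draws for $\varphi$. By (5) and independence, for each $\theta$,
$$\mathbb E\Big(\frac{\widehat Z_n(\theta)\widehat\eta(\theta)}{Z_n(\theta)}-\eta_{n,\theta}(\varphi)\Big)^2\le\frac{Cr^\kappa n}N.$$
Put $\mathcal N=\nu(\widehat Z_n\widehat\eta)/\nu(Z_n)$ and $\mathcal D=\nu(\widehat Z_n)/\nu(Z_n)$. Minkowski's integral inequality gives
$$\mathbb E(\mathcal N-\pi_n(\varphi))^2+\mathbb E(\mathcal D-1)^2\le Cr^\kappa n/N.$$

By (a), $|\pi_n(\varphi)|\le M_r:=Cr^\kappa$. Let $\widehat\pi$ be the projection of the computable ratio $\mathcal N/\mathcal D$ onto $[-M_r,M_r]$, with $\widehat\pi=0$ if $\mathcal D=0$. Considering the cases $|\mathcal D-1|\le1/2$ and $|\mathcal D-1|>1/2$ shows that
$$|\widehat\pi-\pi_n(\varphi)|\le2|\mathcal N-\pi_n(\varphi)|+4M_r|\mathcal D-1|.$$
It remains to take $N=\lceil Cr^\kappa n\varepsilon^{-2}\rceil$. ∎

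Bound (5) has the form known for particle filters of strongly mixing models that can be simulated exactly [20]. Here it holds for the undiscretized model, although only its discretizations are simulated. The method is sequential: $\widehat c_p$ uses only $y_{1:p}$ and is never recomputed.

The two integrals over $\theta$ in (b) are finite sums over dyadic boxes and use no model evaluations. If $k=1$ and the prior masses of intervals are available, the step functions can be combined from coarse to fine in time proportional to their total size. The bound then covers all arithmetic. For $k\ge2$ we make no claim about the cost of these sums.

### 5.2 Optimality

**Theorem 3.** *There are fixed constants in (A1)–(A5), with $k=r=1$, for which the following holds. Let $n\ge1$ and $0<\varepsilon\le10^{-4}$. Suppose a randomized algorithm accesses the $V_p$ only through point evaluations and estimates the posterior mean of $\theta$ with MSE at most $\varepsilon^2$ on every such model. Then, on some such model, its expected number of evaluations is at least $cn^2\varepsilon^{-2}$.*

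*Proof.* Let $\mathsf X=\mathbb R\times\ell^2$, let $(\mathbf e_j)$ be the standard basis of $\ell^2$, and let $\nu$ be uniform. Take $\xi_p$ uniform on $\{1,\dots,M\}$ and $F_{p,\theta,\alpha}(x,\xi)=(\theta,\mathbf e_\xi)$. For signs $b_{pj}$, put
$$V_p(\vartheta,x)=\log\Big(1+\tfrac12\chi(\vartheta)\sum_{j\le M}b_{pj}\,\psi(\|x-\mathbf e_j\|^2)\Big).$$
Here $\chi$ is smooth and compactly supported, $|\chi|\le3/2$, and $\chi(\vartheta)=\vartheta$ on $[0,1]$. The function $\psi$ is smooth with values in $[0,1]$, $\psi(0)=1$, and $\psi=0$ on $[1/4,\infty)$. The bumps have disjoint supports. Hence the assumptions hold uniformly in $M$ and the signs, and an evaluation reveals at most one sign.

Choose the signs independently and uniformly. Let $\bar b_p=M^{-1}\sum_jb_{pj}$, $S=\sum_{p\le n}\bar b_p$ and $\sigma^2=n/M$. Since $Z_n(\theta)=\prod_p(1+\theta\bar b_p/2)$,
$$|\log Z_n(\theta)-\theta S/2|\le\tfrac14\textstyle\sum_p\bar b_p^2.$$
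Adding a function $g$ to a log-density on $[0,1]$ changes the mean by at most $\sup|g|$, because the derivative of the mean in that direction is $\operatorname{Cov}(\theta,g)$. The density proportional to $e^{\theta z}$ has mean within $z^2/2$ of $1/2+z/12$. Therefore
$$\big\|\pi_n(\theta)-\tfrac12-\tfrac S{24}\big\|_{L^2}\le\big\|\tfrac18S^2+\tfrac14\textstyle\sum_p\bar b_p^2\big\|_{L^2}\le\sigma^2.$$

Suppose the expected number of evaluations is at most $nM/2$ for every choice of signs. Given the algorithm's randomness and the signs it has read, the unread signs are independent and uniform. The conditional variance of $S$ thus has mean at least $\sigma^2/2$. The root MSE, averaged over the signs, is then at least $\sigma/34-\sigma^2$. For $M=\lfloor n/(100\varepsilon)^2\rfloor$ this exceeds $\varepsilon$, a contradiction. ∎

## 6 Application to a Stochastic Heat Equation

Consider, on $(0,1)$ with Dirichlet boundary conditions,
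$$du=(\partial_x^2u+f(u))\,dt+\theta\,dW,\qquad u(0)=0,\qquad\theta\in[0,1).$$
The function $f:\mathbb R\to\mathbb R$ is smooth, its derivatives of positive order are bounded, and $\ell:=\sup|f'|<\pi^2$. The covariance of $W$ is diagonal in the sine basis, with eigenvalues $q_i$ satisfying $\sum_ii^4q_i<\infty$. This is a nonlinear version of the example in [1], with coloured noise.

The state is $(u(p),\theta)\in L^2(0,1)\times\mathbb R$. At integer times we observe finitely many fixed bounded linear functionals of $u$, such as local averages, with independent logistic or Student errors.

Let $\Lambda=-\partial_x^2$, $K=2^{\alpha_1}$ and $h=2^{-\alpha_2}$, and let $\Pi_K$ project onto the first $K$ modes. As in [1], we use the exponential Euler scheme [21]:
$$u_{j+1}=Eu_j+\Gamma\Pi_Kf(u_j)+\theta\Pi_K\zeta_j,$$
where
$$E=e^{-h\Lambda},\qquad\Gamma=\int_0^he^{-\tau\Lambda}d\tau,\qquad\zeta_j=\int_{jh}^{(j+1)h}e^{-((j+1)h-\tau)\Lambda}dW(\tau).$$
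We adopt the cost model of [9], in which one step, including the projection of $f(u_j)$, costs $O(K\log(2K))$. Then (A4) holds with $\gamma=(1.1,1)$.

**Proposition 1.** *This model satisfies (A1)–(A5) with $\beta=(6/5,6/5,2)$, with constants independent of the data. Hence, for every data sequence and every prior on $[0,1)$, the posterior expectation of any $\varphi\in\Phi_1$ can be computed with MSE $\varepsilon^2$ at expected cost $O(n^2\varepsilon^{-2})$.*

*Proof.* The assumptions are verified in Appendix B, and Theorem 2 applies. ∎

## 7 Conclusion

For dissipative signals, the mixed increments of the filter can be estimated without bias at essentially the forward product rate, uniformly in time. The resulting model cost for the joint posterior is optimal, in the worst case, in both the horizon and the accuracy.

The constants may be large when the observations are very informative, and we have not tested the method numerically. Signals that do not contract, and Gaussian errors with an unbounded observation function, lie outside our assumptions.

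## Appendix A. Main Proofs

Assume (A1)–(A4). We have $\mathbb Ee^{U_p^2/B^2}\le2^{d+1}$. Fix $R_0$ such that $P(U_p\le R_0)\ge1/2$ for all $p,\theta,\alpha$. Throughout, $R\ge R_0$, and $C_0$ is large enough that $j_0\ge R_0$ and $2^{j_0}\ge\max\{2r,16\}$.

By (A2),
$$\|\mathbf X^s_p\|\le\sum_{s<i\le p}\rho^{p-i}U_i.\tag{6}$$
Each interpolated log-likelihood is a $B$-Lipschitz function of $\mathbf X^s_p$ that vanishes at $0$. Suppose two trajectories are at distance $z$ at some time and afterwards share their noise. Over the next $i$ steps, their accumulated log-likelihoods differ by at most
$$B(\rho+\dots+\rho^i)z=w(1-\rho^i)z.\tag{7}$$

**Lemma 1.** *For $\mu=\mu^t_{I,R}$ and $p\in I=(s,u]$, uniformly in $t,I,R$ and $p$,*
$$\mu(e^{cU_p^2})+\mu(e^{c\|\mathbf X^s_p\|^2})\le C.$$

*Proof.* Let $g(x)$ be the $P_R$-expectation of the exponential of the interpolated log-likelihoods summed over times $p,\dots,u$, for a trajectory with state $x$ at time $p$. By (7), $|\log g(x)-\log g(0)|\le(B+w)\|x\|$.

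Under $\mu$, the conditional law of $\xi_p$ given the earlier noise has $P_R$-density proportional to $g(\mathbf X^s_p)$. Since $\|\mathbf X^s_p\|\le\|\mathbf X^s_{p-1}\|+U_p$, Jensen's inequality for the normalizing constant bounds this density by $C\exp(C\|\mathbf X^s_{p-1}\|+CU_p)$. With $c_1=1/(2B^2)$, it follows that
$$\mu(e^{c_1U_p^2})\le C\mu(e^{C\|\mathbf X^s_{p-1}\|}).$$

Let $c_2=(1-\rho)^2c_1$ and $M=\max_p\mu(e^{c_2\|\mathbf X^s_p\|^2})$, which is finite because $U_p\le R$. By (6), convexity and the last display,
$$M\le\max_p\mu(e^{c_1U_p^2})\le C\max_p\mu(e^{c_2\|\mathbf X^s_p\|^2/2})\le C\sqrt M.$$
Hence $M\le C$, and both bounds follow. ∎

**Lemma 2.** *Algorithm 1 samples exactly from $\mu^t_{I,R}$. There is a constant $\kappa_1\ge2$ such that, if $|I|\le2^j$ and $R\le j$, its expected cost is at most $C2^{\kappa_1j}2^{\gamma\cdot\alpha}$.*

*Proof.* We show by induction that Draw$(I)$ has law $\widetilde\mu_I\propto e^{\widetilde S_I}P_R$. For a singleton, $|\widetilde S_I|\le(B+w)U_u$. The trial is thus valid rejection sampling, with acceptance probability at least $\frac12e^{-2(B+w)R}$.

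Now let $I'=(s,v]$, $I''=(v,u]$, $z=\|\mathbf X^s_v\|$ and $i=u-v$. By (7) and (A2),
$$|S^t_I-S^t_{I'}-S^t_{I''}|\le w(1-\rho^i)z,\qquad\big|\|\mathbf X^s_u\|-\|\mathbf X^v_u\|\big|\le\rho^iz.$$
Consequently
$$-2wz\le\widetilde S_I-\widetilde S_{I'}-\widetilde S_{I''}\le0.$$
The trial is therefore valid and produces $\widetilde\mu_I$. With $\mu'=\mu^t_{I',R}$, its acceptance probability is at least
$$\widetilde\mu_{I'}(e^{-2wz})=\frac{\mu'(e^{-wz})}{\mu'(e^{wz})}\ge\mu'(e^{wz})^{-2}\ge c,$$
by Jensen's inequality and Lemma 1. The last rejection step produces $\mu^t_{I,R}$ and accepts with probability $1/\mu^t_{I,R}(e^{w\|\mathbf X^s_u\|})\ge c$.

Let $\mathcal C(m)$ be the largest expected number of unit time steps used by Draw on intervals of length at most $m$. Wald's identity gives $\mathcal C(1)\le Ce^{CR}$ and $\mathcal C(2m)\le C(\mathcal C(m)+m)$. Iterating proves the cost bound. ∎

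**Lemma 3.** *The mean of $G$ is the integral in (1), and $\mathbb EG^2\le C2^{\kappa j_0}2^{-\beta\cdot\alpha}$.*

*Proof.* Fix $t$. Put $m=2^{j_0}$ and $\mu=\mu^t_{I_{j_0},j_0}$, and let $\mathbb E_t$ denote expectation over the replicas. The function $G_{h-1}$ depends on $h$ replicas. Differentiating their normalized joint density gives $\partial_{i_h}\mathbb E_tG_{h-1}=\mathbb E_tG_h$; all integrands are bounded because of the truncation. Hence $\mathbb E_tG=\partial_{\mathcal A}\Psi_{j_0}(t)$, which proves the first claim.

For a smooth function $g$, a family $x$ and a nonempty set $A$, interpolate $x$ in the directions of $A$. The chain rule gives
$$\Delta_Ag(x)=\int_{[0,1]^A}\sum_{\{A_1,\dots,A_l\}}D^lg(x^{t'})[\partial_{A_1}x^{t'},\dots,\partial_{A_l}x^{t'}]\,dt',\tag{8}$$
where the sum runs over the partitions of $A$.

By (2), $G$ is a sum of boundedly many terms of the form
$$\pm\,\partial_{A_0}\varphi^t(\omega^1)\prod_{l\ge1}\partial_{A_l}S(\omega^{h_l}).$$
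The sets $A_l$ are disjoint with union $\mathcal A$, and only $A_0$ may be empty. Let $Y$ be the largest norm of a state of the first replica. Let $M_A$ be the maximum of $\|\Delta_AX_{p,\alpha-e_{A'}}\|$ over the replicas, the times in the window and $A'\subseteq\mathcal A\setminus A$. Applying (8) to $\varphi$ and to each $V_p$ gives
$$|G|\le Cm^de^{BY}\sum_{\mathcal P}\prod_{A\in\mathcal P}M_A,\tag{9}$$
where $\mathcal P$ runs over the partitions of $\mathcal A$.

It remains to transfer (A3) from $P$ to $\mu$. By (6), $|S|\le(B+w)\sum_pU_p$. Hence $P(e^{2S})\le e^{Cm}$ and, by Jensen's inequality, $P_R(e^S)\ge e^{-Cm}$ for $R=j_0$. The truncation event has probability at least $2^{-m}$. Thus $\|d\mu/dP\|_{L^2(P)}\le e^{Cm}$. For any function $g$ of the noise and $q=2d+2$, the Cauchy–Schwarz inequality now yields
$$\|g\|_{L^q(\mu)}\le\|g\|_{L^{qm}(\mu)}\le e^{C/q}\|g\|_{L^{2qm}(P)}.$$
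So (A3) gives $\|M_A\|_{L^q}\le Cm^{B+1}\delta_A$ under the law of the replicas. Lemma 1 gives $\|e^{BY}\|_{L^q}\le Cm$. Apply Hölder's inequality to (9), and use $\prod_{A\in\mathcal P}\delta_A=2^{-\beta\cdot\alpha/2}$. ∎

**Lemma 4.** *For every corner $t$ and $j\ge j_0$,*
$$\mathbb E(T^t_j+\widetilde T^t_j)=\Psi_{j+1}(t)-\Psi_j(t),\qquad\mathbb E(T^t_j+\widetilde T^t_j)^2\le Ce^{-cj^2}.$$

*Proof.* Put $m=2^j$.

*Truncation.* The law $\mu^t_{I_{j+1},j}$ is $\mu^t_{I_{j+1},j+1}$ conditioned on $\max_pU_p\le j$. Therefore
$$\mathbb E\widetilde T^t_j=\Psi_{j+1}(t)-\mu^t_{I_{j+1},j}(\varphi^t).$$
By Lemma 1, the event $\max_pU_p>j$ has probability at most $Cme^{-cj^2}$, and $\varphi^t$ has fourth moment at most $Cm$ under both laws. The Cauchy–Schwarz inequality gives $\mathbb E(\widetilde T^t_j)^2\le Ce^{-cj^2}$.

*Mean of the window correction.* If $m\ge n$, the two windows coincide and there is nothing to prove. Otherwise let $\mathfrak p$ be the joint density of $(\omega,\omega')$ with respect to the product of the truncated noise laws. Each $\sigma_i$ is an involution that preserves this reference measure. It reverses the signs of $Q_i$ and $Q_i'$, and
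$$\mathfrak p\circ\sigma_i=\mathfrak p\,e^{Q_i+Q_i'},\qquad a_i\circ\sigma_i=a_ie^{-Q_i}.$$
For $l<i$, the variable $a_l$ uses only the noise up to time $v_l+L\le v_i$, so $\sigma_i$ leaves it unchanged. Hence $(\mathfrak pb_i)\circ\sigma_i=\mathfrak pb_ie^{Q_i'}$. It follows that $\mathfrak pb_ie^{Q_i'}/(1+e^{Q_i'})$ is invariant under $\sigma_i$.

We may therefore replace $H\circ\sigma_i$ by $H$ when taking the expectation of (3). Since $\prod_i(1-a_i)+\sum_ib_i=1$,
$$\mathbb ET^t_j=\mathbb EH=\mu^t_{I_{j+1},j}(\varphi^t)-\Psi_j(t).$$

*Size of the window correction.* Let $Y$ be the sum of the largest state norms along the two trajectories. Lemma 1 gives $\mathbb Ee^{cY^2}\le Cm$.

After the swap $\sigma_i$, each trajectory is, at time $p>v_i$, within $\rho^{p-v_i}Y$ of the other trajectory before the swap. All states thus have norm at most $2Y$. The function $\varphi$ involves only times after $v_L+L$. Using (7), we get
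$$|Q_i|\le2wY,\qquad|Q_i'|\le2w\rho^LY,$$
$$|H|,\ |H\circ\sigma_i|\le2e^{2BY},\qquad|H+H\circ\sigma_i|\le2\rho^LYe^{2BY}.$$
The fraction in (3) equals
$$-H\tanh(Q_i'/2)+\frac{e^{Q_i'}}{1+e^{Q_i'}}(H+H\circ\sigma_i).$$
Also $a_i\ge e^{-2wY}$, and (3) is a convex combination of $H$ and the $H\circ\sigma_i$. Hence
$$|T^t_j|\le Ce^{2BY}\min\big\{1,\ \exp(-Le^{-2wY})+\rho^LY\big\}.$$

Let $y=(\log L)/(4w)$, so that $y\ge cj$. On $\{Y\le y\}$, the right side is at most $CL^C(e^{-\sqrt L}+\rho^L)\le Ce^{-cj^2}$. The complement contributes at most
$$C\,\mathbb E[e^{4BY}1_{\{Y>y\}}]\le Cme^{-cy^2}\le Ce^{-cj^2}$$
to the second moment. ∎

*Proof of Theorem 1.* Unbiasedness follows from (1) and Lemmas 3 and 4, the series being absolutely convergent.

We have $\mathsf p_j\asymp2^{-(\kappa_1+1)(j-j_0)}$. By Lemma 4, the second term of (4) has second moment at most
$$C\sum_{j\ge j_0}2^{(\kappa_1+1)j}e^{-cj^2}\le Ce^{-cj_0^2/2}.$$
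The constant $c$ does not depend on $C_0$, and $j_0^2\ge C_0^2|\alpha|$. For large $C_0$, this bound is therefore at most $C2^{-\beta\cdot\alpha}$. Lemma 3 bounds the first term of (4).

Evaluating (3) takes $O(m^{3/2})$ unit time steps. By Lemma 2, the expected cost is at most
$$C2^{\gamma\cdot\alpha}\sum_{j\ge j_0}\mathsf p_j2^{\kappa_1j}\le C2^{\kappa_1j_0}2^{\gamma\cdot\alpha}.$$
Finally, $2^{j_0}\le Cre^{C\sqrt{|\alpha|}}$. ∎

## Appendix B. Proof of Proposition 1

The logistic and Student log-densities have bounded derivatives of every positive order. This gives (A1), uniformly in the data.

One step of the scheme has Lipschitz constant at most $e^{-\pi^2h}+\ell(1-e^{-\pi^2h})/\pi^2\le1-ch$ in $L^2(0,1)$. Composing $1/h$ steps gives the contraction in (A2). By time homogeneity, it suffices to verify the remaining conditions for the scheme started at time $0$.

**Convolution bounds.** Let $H^\sigma$ be the domain of $\Lambda^{\sigma/2}$. For a finite random sequence $Y$, write $[Y]_\sigma=\max_j\|Y_j\|_{L^q(P;H^\sigma)}$. We write $[Y]_\sigma\lesssim x$ if $[Y]_\sigma\le Cq^Cx$ for all $q\ge2$, uniformly in $K$, $h$, the length of the sequence and all interpolation parameters. Since $H^{6/5}\subset L^\infty$, Hölder's inequality bounds a product in $H^0$ when one factor is bounded in $H^0$ and the others in $H^{6/5}$.

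Put $(\mathcal KY)_j=\sum_{i<j}E^{j-1-i}\Gamma Y_i$. The norms of $E^i\Gamma$ on $H^0$ sum to $\pi^{-2}$. Their norms from $H^0$ to $H^{9/5}$ are at most $C\int_{ih}^{(i+1)h}\tau^{-9/10}e^{-\tau}d\tau$. These numbers have sum at most $C$ and sum of squares at most $Ch^{1/5}$. Hence
$$[\mathcal KY]_0\le\pi^{-2}[Y]_0,\qquad[\mathcal KY]_{9/5}\le C[Y]_0.\tag{10}$$
For martingale differences $m_i$ in a Hilbert space and $q\ge2$, Burkholder's inequality [22] gives $\|\sum_im_i\|_{L^q}\le q(\sum_i\|m_i\|_{L^q}^2)^{1/2}$. So, if $Y$ is a martingale difference sequence,
$$[\mathcal KY]_{9/5}\le Cq\,h^{1/10}[Y]_0.\tag{11}$$
The Gaussian sequences $\zeta$ and $z_j=\sum_{i<j}E^{j-1-i}\zeta_i$ satisfy $[\zeta]_{9/5}\le C\sqrt{qh}$ and $[z]_{9/5}\le C\sqrt q$.

The scheme reads $u=\Pi_K(\theta z+\mathcal Kf(u))$. Since $\ell<\pi^2$, (10) gives $[u]_0\le C\sqrt q$, which is the sub-Gaussian bound in (A2).

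Subtract the mild formulation of the exact solution on a bounded time interval. For $q=2$, the error $e$ satisfies $[e]_0\le\ell\pi^{-2}[e]_0+o(1)$. The term $o(1)$ collects the projection errors, the mean square modulus of continuity of the solution and the rounding of $\theta$. This proves the convergence required in (A3) and (A5).

**Interpolation.** For $a,b\in[0,1]$, put $\Pi'=\Pi_K-\Pi_{K/2}$ and $\Pi=\Pi_{K/2}+a\Pi'$. With $j'=2\lfloor j/2\rfloor$, consider the recursion
$$u=\Pi v,\qquad v=\theta z+\mathcal KN,\qquad N_j=(1-b)f(u_{j'})+bf(u_j).$$
For $a\in\{0,1\}$ it uses $K/2$ or $K$ modes. For $b=1$ it is the scheme with step $h$. For $b=0$, its even iterates form the scheme with step $2h$. If $\alpha_1=0$ we fix $\Pi=\Pi_K$, and if $\alpha_2=0$ we fix $b=1$; the corresponding derivative is then not needed.

Assign the weights $K^{-3/5}$, $h^{3/5}$ and $1$ to the variables $a$, $b$ and $\theta$. For $A\subseteq\{a,b,\theta\}$, let $\lambda_A$ be the product of the weights of its elements. We claim that
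$$[\partial_Av]_{9/5}\lesssim\lambda_A,\qquad[\partial_Au]_{6/5}\lesssim\lambda_A.\tag{12}$$

We use induction on $|A|$, assuming (12) for all proper subsets of $A$. The operator $\Pi'$ has norm at most $CK^{-3/5}$ from $H^{9/5}$ to $H^{6/5}$, so
$$[\partial_Au-\Pi\partial_Av]_{6/5}\lesssim\lambda_A.\tag{13}$$
By the chain rule and the induction hypothesis,
$$\partial_AN=T+T'+1_{\{b\in A\}}\partial_{A\setminus\{b\}}g,\qquad g_j=f(u_j)-f(u_{j'}).$$
Here $T$ collects the terms $f'(u)\partial_Au$, so that $[T]_0\le\ell[\partial_Au]_0$. The term $T'$ collects products of lower derivatives, so that $[T']_0\lesssim\lambda_A$. For $A=\emptyset$, take $T=N-f(0)$ and $T'=f(0)$.

Suppose $b\in A$. The term $g_j$ vanishes for even $j$. For odd $j$, write $u_j-u_{j-1}=\chi_j'+\chi_j$, where
$$\chi_j'=(E-1)u_{j-1}+\Gamma\Pi f(u_{j-1}),\qquad\chi_j=\theta\Pi\zeta_{j-1}.$$
The operator $E-1$ has norm at most $h^{3/5}$ from $H^{6/5}$ to $H^0$. On $H^0$, we have $\|\Gamma\|\le h$ and $\|\Gamma\Pi'\|\le\min\{h,CK^{-2}\}\le Ch^{7/10}K^{-3/5}$. Thus, for $A'\subseteq A\setminus\{b\}$,
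$$[\partial_{A'}\chi']_0\lesssim h^{3/5}\lambda_{A'},\qquad[\partial_{A'}\chi]_{6/5}\lesssim h^{1/2}\lambda_{A'}.$$
Taylor's formula gives
$$g_j=\chi_j'\int_0^1f'\big((1-\tau)u_j+\tau(u_{j-1}+\chi_j)\big)d\tau+\chi_j^2\int_0^1(1-\tau)f''(u_{j-1}+\tau\chi_j)\,d\tau+f'(u_{j-1})\chi_j.$$

Apply $\partial_{A\setminus\{b\}}$. The first two terms become $\lesssim h^{3/5}\lambda_{A\setminus\{b\}}=\lambda_A$ in $H^0$. The third becomes $\lesssim h^{1/2}\lambda_{A\setminus\{b\}}$. It is also a martingale difference, since it is linear in $\zeta_{j-1}$ with coefficients that depend only on earlier noise. As $1/2+1/10=3/5$, (10) and (11) give $[\mathcal K\partial_{A\setminus\{b\}}g]_{9/5}\lesssim\lambda_A$.

Finally, $\partial_A(\theta z)=0$ unless $A\subseteq\{\theta\}$, in which case $\lambda_A=1$. So in all cases
$$[\partial_Av-\mathcal KT]_{9/5}\lesssim\lambda_A.\tag{14}$$
By (10), (13) and (14),
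$$[\partial_Av]_0\le\ell\pi^{-2}[\partial_Av]_0+Cq^C\lambda_A.$$
The left side is finite and $\ell<\pi^2$, so $[\partial_Av]_0\lesssim\lambda_A$. Hence $[T]_0\lesssim\lambda_A$, and (10), (14) and (13) now yield (12).

Integrate (12) over $a,b\in[0,1]$ and over $\theta$ between $\theta^{l-1}$ and $\theta^l$, as required by $A$. Since $|\theta^l-\theta^{l-1}|\le2^{-l}$, this gives (A3) and (A5) with $\beta=(6/5,6/5,2)$. The appended coordinate $\theta^l$ satisfies the same bounds trivially. ∎
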